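\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\first}{first}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cO}{\mathcal{O}}

\title{Correlation Clustering in Constant Parallel Rounds: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of a signed graph that contradicts as few signs as possible. Cohen-Addad et al.\ (ICML 2021) showed that a constant approximation can be found, with high probability, in a constant number of massively parallel rounds with sublinear memory per machine. We give a short proof of their theorem. The algorithm, due to Behnezhad, Charikar, Ma and Tan, lets each vertex point to its first neighbor in a random order. Our contribution is a half-page analysis that compares this algorithm directly with an optimal clustering and recovers its tight expected ratio of $5$. The analysis uses no earlier result on clustering, and the parallel implementation needs only sorting.
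\end{abstract}

\section{Introduction}

Many clustering tasks start from pairwise judgments: each two objects are declared similar or dissimilar, and the judgments may conflict. \emph{Correlation clustering}, introduced by Bansal, Blum and Chawla~\cite{BBC}, seeks a partition that violates the fewest of them. The problem is NP-hard. Its most familiar algorithm is Pivot~\cite{ACN}, which repeatedly removes a random vertex together with its remaining similar vertices, and which is a $3$-approximation in expectation.

Each step of Pivot depends on the earlier ones, which makes it difficult to run in few parallel rounds. Cohen-Addad, Lattanzi, Mitrovi\'c, Norouzi-Fard, Parotsidis and Tarnawski~\cite{CLM} were the first to obtain a constant approximation in $O(1)$ rounds with sublinear memory per machine. They sparsify the graph according to neighborhood similarity and prove that the surviving components are dense and have small diameter. Two charging arguments bound the deleted edges, and the similarities are estimated by sampling. The ratio is about $701$ before the loss due to sampling. Assadi and Wang~\cite{AW} gave a related approach through sparse-dense decompositions.

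Later work found simpler algorithms by truncating Pivot. Behnezhad, Charikar, Ma and Tan~\cite{BCMT22} reach ratio $3+\varepsilon$ in $O(1/\varepsilon)$ rounds. Their proof combines the guarantee of Pivot with a query-complexity analysis of greedy independent sets. Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM24} reduce the rounds to $O(\log(1/\varepsilon))$, using the guarantee of Pivot and supermartingales that count query paths.

Two papers on streaming are closest to ours. Behnezhad et al.~\cite{BCMT23} introduced the algorithm used here and proved that its expected ratio is exactly $5$, by an analysis that they describe as delicate.\footnote{Our account of~\cite{BCMT23} rests on its abstract and on the descriptions in~\cite{CM,DMM25}. We have not compared the two proofs line by line.} Chakrabarty and Makarychev~\cite{CM} extend it by letting each vertex remember its first $k$ neighbors. They give a concise proof of the ratio $3+6/(k-1)$ from the step-by-step analysis of Pivot and a submartingale. That bound says nothing for $k=1$, which is the algorithm of~\cite{BCMT23}, and for $k\ge2$ their pivots are selected by a sequential scan. This leaves a question: \emph{can constant-round correlation clustering be proved by an argument as short as its algorithm?} We give such an argument.

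\medskip
\noindent\textbf{The MPC model.}
In massively parallel computation (MPC), the input is spread arbitrarily over machines that each store $S$ words of $O(\log n)$ bits, where $n$ is the number of vertices. A round consists of local computation followed by an exchange in which each machine sends and receives at most $S$ words. The sublinear regime is $S=O(n^\delta)$ for an arbitrarily small constant $\delta>0$.

\medskip
\noindent\textbf{Our contribution.}
We reprove the main theorem of~\cite{CLM} with all of its resource and probability bounds.

\begin{theorem}\label{thm:mpc}
Fix $\delta>0$. There is an $O(1)$-round MPC algorithm that receives the positive edges $E^+$ of a complete signed graph on $n$ vertices and, with probability at least $1-1/n$, returns a $6$-approximate correlation clustering. It needs $O(n^\delta)$ memory on each machine and $O(|E^+|\log n)$ memory in total.
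\end{theorem}

Their streaming theorem follows in the same way.

\begin{theorem}\label{thm:stream}
Two passes over $E^+$ and $O(n\log n)$ words of memory suffice to find a $6$-approximate correlation clustering with probability at least $1-1/n$.
\end{theorem}

The algorithm and its ratio belong to~\cite{BCMT23}; our contribution is the proof. It does without the guarantee of Pivot, packings of bad triangles, martingales, graph decompositions and Chernoff bounds.

\medskip
\noindent\textbf{Techniques and Roadmap.}
Order the vertices at random. If every vertex pointed to the first vertex of its \emph{optimal cluster}, the pointers would describe the optimum. The algorithm uses the first vertex of its \emph{neighborhood} instead. The two pointers differ only when a pair on which the optimum errs supplies the earlier of them. This is the principle of min-wise hashing~\cite{Broder}, applied to a neighborhood and an optimal cluster. We show that such a pair can do harm in only three ways, and that in each of them the probability offsets the number of pairs harmed. Charging to the errors of a fixed optimum is an old strategy~\cite{BBC,CLM}; here the random order itself selects the error to charge.

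Section~\ref{sec:alg} states the algorithm, and Section~\ref{sec:analysis} contains the entire approximation analysis. Sections~\ref{sec:mpc} and~\ref{sec:stream} give the routine implementations.

\section{Preliminaries}

We represent an instance by the graph $G=(V,E)$ of its positive pairs, so $E=E^+$, and we put $m=|E|$. A partition of $V$ is \emph{wrong} on a pair of distinct vertices if it separates an edge or joins a non-edge, and is \emph{right} on the pair otherwise. Its \emph{cost} is the number of pairs on which it is wrong. The minimum cost is $\OPT$.

\paragraph{Notation.}
The set $N(v)$ consists of $v$ \emph{and} its neighbors in $G$. Given an order on $V$, we write $\first(A)$ for the earliest vertex of a nonempty set $A$. Symmetric difference is denoted by $\triangle$.

\begin{fact}\label{fact:first}
If $\first(A)\ne\first(B)$, then $\first(A\cup B)\in A\triangle B$.
\end{fact}
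\begin{proof}
If $\first(A\cup B)$ belonged to both sets, it would be first in both.
\end{proof}

\section{Algorithm}\label{sec:alg}

Every vertex picks one candidate for its cluster center, and joins it if the candidate has picked itself.

\begin{algorithm}[H]
\caption{First-Neighbor Clustering~\cite{BCMT23}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Order $V$ uniformly at random, and let $h(v)=\first(N(v))$ for every $v$.
\STATE Call $p$ a \emph{pivot} if $h(p)=p$. For every pivot $p$, output the cluster $\{v: h(v)=p\}$.
\STATE Output every remaining vertex as a singleton.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}

Fix an optimal clustering $\cO$, independently of the order, and let $C(v)$ be its cluster containing $v$. Call an ordered pair $(a,b)$ an \emph{error} if $\cO$ is wrong on $\{a,b\}$, that is, if
\[
b\in N(a)\,\triangle\,C(a).
\]
The errors will mark some pairs. We first show that the marked pairs include every additional mistake of the algorithm, and then we count them.

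\subsubsection{Properties of Marked Pairs}

\begin{definition}[Marking]
Each error $(a,b)$ marks pairs by the following rules, in which $C=C(a)$.
\begin{itemize}
\item[(R1)] If $b=\first(C\cup\{b\})$, it marks all pairs in $C$ that contain $a$.
\item[(R2)] If $b\notin C$ and the order on $C\cup\{b\}$ begins $b,a$, it marks all pairs in $C$.
\item[(R3)] If $a=\first(N(a)\cup N(b))$, it marks all pairs $\{b,v\}$ with $v\in N(a)\setminus N(b)$.
\end{itemize}
\end{definition}

Informally, the three rules describe a cluster losing a member, losing its pivot, and gaining an outsider.

\begin{lemma}\label{lem:mark}
For every order, each pair on which Algorithm~\ref{alg:main} is wrong and $\cO$ is right is marked.
\end{lemma}
\begin{proof}
Let $\{u,v\}$ be such a pair.

\emph{Suppose it is an edge.} Then $u$ and $v$ lie in one cluster $C$ of $\cO$, and the algorithm separates them. Let $p=\first(C)$. We cannot have $h(u)=h(v)=h(p)=p$, so some $a\in\{u,v,p\}$ has $\first(N(a))\ne\first(C)$. Let $b=\first(N(a)\cup C)$. By Fact~\ref{fact:first}, $(a,b)$ is an error; in particular $b\ne a$. Also $b=\first(C\cup\{b\})$. If $a\in\{u,v\}$, then (R1) marks $\{u,v\}$. Otherwise $a=\first(C)$ and $b$ precedes it, so $b\notin C$ and (R2) marks $\{u,v\}$.

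\emph{Suppose it is a non-edge.} Then the algorithm joins $u$ and $v$, so $h(u)=h(v)=h(a)=a$ for some $a$, and $u,v\in N(a)$. Since $\cO$ separates $u$ and $v$, we may assume that $u\notin C(a)$. Thus $(a,u)$ is an error. The vertex $a$ is first in both $N(a)$ and $N(u)$, and $v\in N(a)\setminus N(u)$, so (R3) marks $\{u,v\}$.
\end{proof}

\subsubsection{Approximation Guarantee}

\begin{theorem}\label{thm:five}
The expected cost of Algorithm~\ref{alg:main} is at most $5\cdot\OPT$.
\end{theorem}
\begin{proof}
Fix an error $(a,b)$ and let $c=|C(a)|$. For each rule, multiply the probability that it applies by the number of pairs it marks. The products are at most
\[
\text{(R1)}\ \ \frac{c-1}{c}\le1,\qquad
\text{(R2)}\ \ \frac{1}{(c+1)c}\binom c2\le\frac12,\qquad
\text{(R3)}\ \ \frac{|N(a)\setminus N(b)|}{|N(a)\cup N(b)|}.
\]
The (R3) terms of $(a,b)$ and $(b,a)$ sum to at most $1$. Together, these two errors therefore mark at most $2\cdot1+2\cdot\frac12+1=4$ pairs in expectation. There are $\OPT$ such couples of errors, and by Lemma~\ref{lem:mark} the cost is at most $\OPT$ plus the number of marked pairs.
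\end{proof}

\begin{remark}
The factor $5$ is tight for this algorithm~\cite{BCMT23}, so the three rules lose nothing in the worst case.
\end{remark}

\subsection{MPC Implementation of Algorithm~\ref{alg:main}}\label{sec:mpc}

We use the standard way of turning an expectation into a high-probability bound: run $O(\log n)$ independent copies and keep the cheapest. The only outside result we need is the following.

\begin{fact}[Goodrich~\cite{Goodrich}; see also~\cite{GSZ}]\label{fact:sort}
For constant $\delta>0$, any $M\le n^{O(1)}$ records of $O(1)$ words can be sorted deterministically in $O(1)$ rounds, with $O(n^\delta)$ memory per machine and $O(M)$ memory in total.
\end{fact}

Within the same bounds we can \emph{aggregate}: if each record has a key and a value, it can learn the sum or minimum of all values with its key. To do this, sort by key and place the machines at the leaves of a tree with fan-in $\lceil n^\delta\rceil$ and constant depth. Only the smallest and largest keys of a subtree can also occur outside it. Each node sends its partial results for these two keys to its parent, and the completed results are passed back down. Aggregation also lets one record broadcast to all records with its key, since the others can contribute zero to a sum.

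\subsubsection{Computing the Clusters and Their Cost}

Isolated vertices are singletons under every order, so we do not store them. In one \emph{run}, each vertex draws an independent uniform rank from $\{1,\dots,n^2\}$. We then execute Algorithm~\ref{alg:main} with the vertices ordered by rank, breaking ties by identifier.

\begin{lemma}\label{lem:run}
The clustering of a run and its cost can be computed by $O(1)$ aggregations on $O(m)$ records.
\end{lemma}
\begin{proof}
Create records $(v,w)$ and $(w,v)$ for each edge. For each $v$, the record $(v,w)$ with smallest $w$ also creates $(v,v)$. Each record $(w,w)$ draws the rank of $w$ and broadcasts it to all records $(v,w)$. Taking minima with key $v$ gives $h(v)$. Next, broadcast $h(w)$ to all records $(v,w)$. The record $(v,h(v))$ now knows whether $h(v)$ is a pivot. It labels $v$ by $h(v)$ if so, and by $v$ otherwise. In the latter case $v$ is not a pivot, so no other vertex has its label. Hence the label classes are the clusters.

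Broadcast the labels to the records, and count the size of each cluster $K$ and the number $m_{\rm in}$ of edges with equal labels at both ends. Further sums give the cost, which is
\begin{equation}\label{eq:cost}
m+\sum_K\binom{|K|}{2}-2m_{\rm in},
\end{equation}
because $m-m_{\rm in}$ edges are separated and $\sum_K\binom{|K|}2-m_{\rm in}$ non-edges are joined.
\end{proof}

\subsubsection{Approximation Analysis}

\begin{lemma}\label{lem:repeat}
With probability at least $1-1/n$, the cheapest of $t=\lceil12\ln n\rceil$ independent runs costs at most $6\cdot\OPT$.
\end{lemma}
\begin{proof}
The ranks in a run are distinct with probability at least $1-\binom n2/n^2\ge1/2$. Conditioned on this, the order is uniform. Theorem~\ref{thm:five} and Markov's inequality then show that the cost is at most $6\cdot\OPT$ with probability at least $1/6$ (with probability $1$ if $\OPT=0$). So all runs fail with probability at most $(1-1/12)^t\le1/n$.
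\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mpc}]
Each input machine splits its edges among $t$ machines, which then have room to make $t$ copies of each edge. Perform the $t$ runs simultaneously by adding the index of the run to every key in Lemma~\ref{lem:run}. One more aggregation selects the cheapest run. In all, we use $O(1)$ aggregations on $O(m\log n)$ records, which gives the bounds on rounds and memory. Lemma~\ref{lem:repeat} gives the ratio and the success probability.
\end{proof}

For any constant $\varepsilon>0$, the same proof with $t=\lceil(2+10/\varepsilon)\ln n\rceil$ replaces $6$ by $5+\varepsilon$.

\subsection{Semi-streaming Implementation}\label{sec:stream}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
For each of the $t$ runs, store the ranks and initialize $h(v)=v$. During the first pass, replace $h(v)$ whenever an earlier neighbor of $v$ appears. This determines all $t$ clusterings. During the second pass, count $m$ and each run's $m_{\rm in}$. Return the run that minimizes~\eqref{eq:cost}. Each run takes $O(n)$ words, and Lemma~\ref{lem:repeat} applies.
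\end{proof}

\section{Conclusions and Future Work}

The constant-round theorem of~\cite{CLM} follows from three marking rules, independent repetition and sorting. Since the analysis is tight, an expected ratio below $5$ requires a different algorithm. It would be interesting to know whether an equally direct comparison with the optimum yields the ratio $3+\varepsilon$ of~\cite{BCMT22,CM,DMM24}.

\end{document}
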